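\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\veps}{\varepsilon}

\title{Recovering the number of individuals in a disaggregation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the number $N$ of independent random coefficient AR(1)
processes can be recovered from observations of their sum, the scale of the
individual processes being unknown. Suppose that the mixture density produces
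long memory with parameter $0<d<1/2$. For Gaussian innovations, and under a
mild condition on the support, we prove that the sample size needed to find $N$
up to a fixed relative error is of order $N^{1/(2-2d)}$. The sample size needed
to find $N$ exactly is
$N^{(5-4d)/(2-2d)}\exp\{\Theta((\log N)^{(1-2d)/(2-2d)})\}$.
One estimator attains both bounds. It does not use the mixture density and
requires only four moments of the innovations. If the coefficients stay away
from the unit roots, no polynomial sample size suffices for the exact count.
\end{abstract}

\section{Introduction}

Many observed time series are sums over a population whose members are never
seen separately. Since \citet{Rob78} and \citet{Gra80} it has been known that
such a sum need not resemble its terms. Independent AR(1) processes with random
coefficients add up, in the limit, to a long memory process when enough of the
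coefficients lie near 1. The inverse problem, called \emph{disaggregation},
asks what the sum still says about its terms.

Statistical work on this problem has aimed at the density of the random
coefficient, the \emph{mixture density}. \citet{LOPV06} estimated it
consistently by a Gegenbauer series. \citet{CLP08} allowed the innovation
variance to be unknown and proved that the estimator is asymptotically normal.
\citet{PPS14} treated non-Gaussian limits; see also the survey of
\citet{LPPS13}. In these results the observed series is the limit of the
aggregate as the number $N$ of individuals tends to infinity. Real aggregates
are finite, and so are simulated ones: \citet{CLP08} illustrate their theorem
with $n=1500$ observations of a sum of $N=5000$ processes. This suggests a
question which does not seem to have been asked. \emph{How long must the
aggregate be observed before it reveals $N$?}

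The variance of the aggregate is of no help, since the individual variance is
unknown. Nor can one rely on departures from normality: with Gaussian
innovations the aggregate is Gaussian, given the coefficients, for every $N$.
A sum of $N$ AR(1) processes is an ARMA($N,N-1$) process \citep{GM76}, and a
fixed ARMA order can be estimated consistently \citep{Han80}. This gives no
bound on the sample size, however, and counting closely spaced components is in
general exponentially expensive. For Gaussian location mixtures, sharp bounds
of this kind were obtained by \citet{GN26}.

The aim of this paper is to show that under long memory the cost is polynomial,
and to determine it. The reason is that one individual suffices. The largest
coefficient lies at distance about $N^{-1/(2-2d)}$ from 1. At frequencies of
that order the corresponding process carries a non-vanishing share of the
spectrum, and the sample contains about $M=nN^{-1/(2-2d)}$ such Fourier
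frequencies. The weight of this process in the mixture is $1/N$. We show that
this weight can be measured with relative error $M^{-1/2}$, up to a factor
caused by the other $N-1$ individuals. The factor is larger than any power of
$\log M$ and smaller than any power of $M$, and we find the order of its
logarithm.

Two earlier results are close to ours. \citet{PS14} found that the limit of the
partial sums of a finite aggregate changes at $M\asymp1$. We show that this is
also the boundary for statistical information about $N$, the whole sample being
close to its Gaussian limit in total variation when $M$ is small.
\citet{NLBH26} studied the mass of an isolated atom in a Gaussian location
mixture and found a minimax rate slower than every power of the sample size. In
our problem the gap around the atom shrinks with $N$, but the unit root makes
an almost parametric rate in $M$ possible.

Several tools are borrowed. Bounding a number of components by minimizing it
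over a confidence set is an idea of \citet{Don88}. Test functions vanishing at
the atoms go back to the Chebyshev--Markov--Stieltjes inequalities; see
\citet{WY20} for their use, and for moment matching, in mixture models. We use
Blaschke products as in the usual proof of the M\"untz--Sz\'asz theorem. Our
lower bounds cannot use a chosen pair of mixtures, because the coefficients are
drawn from the same density under both hypotheses. Instead we couple two
i.i.d.\ samples of different sizes so that their local moments agree exactly.
This relies on the classical splitting of a law into a smooth part and a
remainder, as in \citet{BC16}.

Section~\ref{s:main} defines the estimator and states the results. The
estimator is analysed in Section~\ref{s:upper} and the lower bounds are
obtained in Section~\ref{s:lower}. Section~\ref{s:proof} deduces the main
theorem. The lemmas are proved in two appendices.

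\section{Preliminaries and the main result}\label{s:main}

Let $\veps_t^{(j)}$, $t\in\mathbf Z$, $j\ge1$, be i.i.d.\ with zero mean,
variance $\sigma_\veps^2>0$ and finite kurtosis
$\kappa=\E(\veps_t^{(j)})^4/\sigma_\veps^4$. Let $a,a^{(1)},a^{(2)},\dots$ be
i.i.d.\ with density $\varphi$ on $(-1,1)$, independent of the innovations. The
individual processes are the stationary solutions of
$Y_t^{(j)}=a^{(j)}Y_{t-1}^{(j)}+\veps_t^{(j)}$. We observe
\begin{equation}\label{e:X}
 X_t=X_t^{(N)}=\frac1{\sqrt N}\sum_{j=1}^NY_t^{(j)},\qquad t=1,\dots,n,
\end{equation}
and denote the law of this vector by $P_{n,N}$. For a finite measure $\nu$ put
\[
 f_\nu(\lambda)=\frac1{2\pi}\int F_\lambda(x)\,\nu(\dd x),\qquad
 F_\lambda(x)=\frac1{|1-x\ee^{\ii\lambda}|^2}.
\]
Given the coefficients, the process \eqref{e:X} has spectral density
$f_{\nu_N}$ and covariances $\sigma_N(k)$, where
\begin{equation}\label{e:nuN}
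 \nu_N=\frac{\sigma_\veps^2}N\sum_{j=1}^N\delta_{a^{(j)}},\qquad
 \sigma_N(k)=\int\frac{x^{|k|}}{1-x^2}\,\nu_N(\dd x).
\end{equation}
If $\E(1-a^2)^{-1}<\infty$, we write $P_{n,\infty}$ for the centred Gaussian
law corresponding to $\nu(\dd x)=\sigma_\veps^2\varphi(x)\dd x$. It is the weak
limit of $P_{n,N}$ as $N\to\infty$.

Our first condition is Assumption B of \citet{CLP08}. The second is needed only
for the lower bounds.

\medskip\noindent{\sc Assumption LM}\ \
$\varphi(x)=(1-x)^{1-2d}\psi(x)$, where $0<d<1/2$ and $\psi$ is continuous at
$1$ with $\psi(1)>0$.

\medskip\noindent{\sc Assumption G}\ \
The innovations are Gaussian. The density $\varphi$ vanishes outside an
interval $[a_-,a_+]$, $-1<a_-<a_+\le1$, and is continuous and positive at all
but finitely many points of this interval.

\medskip
For $0\le\rho<1$ let $n_\rho(N)$ be the least $n$ for which some estimator
$\tilde N=\tilde N(X_1,\dots,X_n)$ satisfies
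\[
 P_{n,K}\big(|\tilde N-K|\le\rho K\big)\ge0.9\qquad\text{for all }1\le K\le N.
\]
Here $\tilde N$ may depend on $\varphi$ and $\sigma_\veps$. Thus $n_0(N)$ is
the sample size needed for an exact count. The letters $c,C$ denote positive
constants which do not depend on $n$ or $N$ and may change from line to line.
The sign $\asymp$ means that the ratio of the two sides lies between two such
constants.

\begin{theorem}\label{t:main}
Let Assumption G hold and let $N\to\infty$.

\smallskip\noindent{\rm(i)} Under Assumption LM, for every fixed $0<\rho<1$,
\[
 n_\rho(N)\asymp N^{1/(2-2d)}.
\]
{\rm(ii)} Under Assumption LM,
\[
 \log n_0(N)-\frac{5-4d}{2-2d}\,\log N\ \asymp\ (\log N)^{(1-2d)/(2-2d)}.
\]
{\rm(iii)} If $a_+<1$, then $\log n_0(N)/\log N\to\infty$.
\end{theorem}

We now construct the estimator which gives the upper bounds. Let $n\ge16$ and
\[
 I_n=\{(h,m):\ h=1,2,4,8,\dots,\ \ m=2,3,\dots,\ \ mh\le n/4\}.
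\]
Define
\[
 u_h(x)=\frac1h\sum_{i=0}^{h-1}\Big(\frac{1+x}2\Big)^i,\qquad
 s_\nu(h,m)=\int u_h^m(x)\,\nu(\dd x).
\]
The polynomial $u_h$ singles out the coefficients within distance about $1/h$
of 1. Define $c_{h,m}(k)$ as the coefficients of the even trigonometric
polynomial
\[
 G_{h,m}(\lambda)=
 \frac{\mathrm{Im}\{\ee^{\ii\lambda}u_h^m(\ee^{\ii\lambda})\}}{2\sin\lambda}
 =\sum_{|k|<mh}c_{h,m}(k)\ee^{\ii k\lambda}.
\]
Let the weights $\omega_t$ be proportional to $(n/8-|t-n/2|)_+$ and sum to one.
For $(h,m)\in I_n$ put
\[
 \hat s(h,m)=\sum_t\omega_tD_t\sum_kc_{h,m}(k)D_{t+k},\qquad D_t=X_t-X_{t-2}.
\]
These statistics involve only $X_1,\dots,X_n$. Like the estimator of
\citet{LOPV06}, they rest on the identity
$\sigma_N(k)-\sigma_N(k+2)=\int x^k\nu_N(\dd x)$.

A \emph{population of size} $K$ is a measure $\nu=w\sum_{j=1}^K\delta_{x_j}$
with $w>0$ and $x_j\in[-1,1]$, not necessarily distinct. Fix $T\ge1$. We call
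$\nu$ \emph{compatible} with the data if
\begin{equation}\label{e:compat}
 |\hat s(h,m)-s_\nu(h,m)|\le Tm^2e_h\,s_\nu(h,2)\quad\text{for all }(h,m)\in I_n,
\end{equation}
where $e_h=(h/n)^{1/2}\log(n/h)$. The estimator $\hat N$ is the smallest size
of a compatible population, and $\hat N=1$ if there is none. It is measurable,
since the set of data admitting a compatible population of a given size is
$\sigma$-compact. It does not change when the data are multiplied by a nonzero
constant, so the normalization in \eqref{e:X} plays no role.

Under Assumption LM we write
\[
 p=2-2d\in(1,2),\qquad \tau=1-\frac1p=\frac{1-2d}{2-2d},\qquad M=nN^{-1/p}.
\]

\begin{theorem}\label{t:upper}
There is an absolute constant $C_0$ with the following properties.

\smallskip\noindent{\rm(i)} For all $n\ge16$, all $N$ and any fixed
coefficients in $(-1,1)$,
\[
 \PP(\hat N>N)\le C_0\kappa T^{-2}.
\]
{\rm(ii)} Under Assumption LM, for every $\alpha>0$ there is
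$C=C(\varphi,T,\alpha)$ such that, whenever $M\ge C$,
\[
 \PP\Big(0\le1-\frac{\hat N}N\le M^{-1/2}\exp\{C(\log M)^\tau\}\Big)
 \ge1-C_0\kappa T^{-2}-\alpha .
\]
\end{theorem}

The next theorem gives the matching lower bounds, which hold even when
$\varphi$ and $\sigma_\veps$ are known. We write $\TV$ for the total variation
distance.

\begin{theorem}\label{t:lower}
Let Assumption G hold, let $\alpha,\beta\in(0,1)$, and for $N'>N$ put
$\delta=N'/N-1$.

\smallskip\noindent{\rm(i)} Under Assumption LM, for all $n$ and $N$,
\[
 \TV(P_{n,N},P_{n,\infty})\le CM^{1-2d}.
\]
{\rm(ii)} Under Assumption LM there is $c=c(\varphi,\alpha,\beta)>0$ such that,
for all large $n$, we have $\TV(P_{n,N},P_{n,N'})\le\alpha$ whenever
\[
 M\ge n^\beta\quad\text{and}\quad \delta\le M^{-1/2}\exp\{c(\log M)^\tau\}.
\]
{\rm(iii)} If $a_+<1$ then, for all large $n$, we have
$\TV(P_{n,N},P_{n,N'})\le\alpha$ whenever $\delta\le n^{-\beta}$.
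\end{theorem}

\begin{example}
The density proportional to $x^{d-1}(1-x)^{1-2d}(1+x)$ on $(0,1)$, which
produces the FARIMA($0,d,0$) spectrum, satisfies the conditions on $\varphi$ in
both assumptions. For $d=1/4$ and Gaussian innovations, an approximate count
takes a number of observations of order $N^{2/3}$, far fewer than the number of
individuals. An exact count takes $N^{8/3}\exp\{\Theta((\log N)^{1/3})\}$
observations.
\end{example}

\begin{remark}
Under Assumptions LM and G, Theorem~\ref{t:lower}(i) transfers every
distributional limit theorem from the limit process to the finite aggregate
when $N/n^{2-2d}\to\infty$. This applies to the central limit theorem of
\citet{CLP08}, with the same centring and scaling. The three cases simulated in
that paper satisfy both assumptions and have $M\approx5.1$, $7.3$ and $1.2$, so
they lie near the transition.
\end{remark}

\begin{remark}
Theorem~\ref{t:upper} uses in an essential way that all individuals have the
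same innovation variance, as they do in the standard scheme. We make no claim
about the cost of computing $\hat N$, and we do not determine the constant in
front of $(\log M)^\tau$.
\end{remark}

\section{The smallest compatible population}\label{s:upper}

Put $\theta=1-x\in[0,2]$ and $y=1-\theta/2$, so that
$u_h(x)=(1-y^h)/(h(1-y))$. Since $0\le y^h\le(1+h\theta/2)^{-1}$,
\begin{equation}\label{e:u}
 \frac1{1+h\theta}\le u_h(x)\le\min\Big\{1,\frac2{h\theta}\Big\}.
\end{equation}
For $h=2,4,8,\dots$ the function $u_h$ is strictly increasing on $[-1,1]$, with
$u_h(1)=1$, and
\begin{equation}\label{e:du}
 ch\le u_h'(x)=\frac1{2h}\sum_{i=1}^{h-1}iy^{i-1}\le h
 \qquad\text{if }\theta\le4/h.
\end{equation}
Indeed $u_2'=1/4$, while for $h\ge4$ we have $y^h\ge1/16$ in this range.

We need two lemmas, proved in Appendix A. The first bounds the relative error
of $\hat s(h,m)$, whatever the coefficients are.

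\begin{lemma}\label{l:var}
For any fixed coefficients in $(-1,1)$ and $(h,m)\in I_n$,
\[
 \E\hat s(h,m)=s_{\nu_N}(h,m),\qquad
 \Var\,\hat s(h,m)\le C\kappa\,\frac{mh}n\,s_{\nu_N}^2(h,2),
\]
where $C$ is an absolute constant.
\end{lemma}

The second recovers the mass of the largest atom from approximate moments.

\begin{lemma}\label{l:atom}
Let $\mu=\sum_{j=1}^N\delta_{v_j}$, where $1>v_1>v_2\ge\dots\ge v_N\ge0$, and
let $\mu'$ be a finite positive measure on $[0,1]$. Let
\[
 B(v)=\prod_{i=1}^k\frac{v-y_i}{1-y_iv},\qquad y_1=0,\quad 0\le y_i<v_1 .
\]
Suppose that $\sum_{j\ge2}B^2(v_j)\le\eta$ and
$|\int v^m\dd(\mu'-\mu)|\le\eta m^2$ for all $m\ge2$. Then there is an interval
$I$ such that, with an absolute constant $C$,
\[
 |\mu'(I)-1|\le C\eta\Big(\frac k{1-v_1}\Big)^3B(v_1)^{-4}.
\]
\end{lemma}

\noindent{\sc Proof of Theorem~\ref{t:upper}.}
(i) By Lemma~\ref{l:var} and Chebyshev's inequality, the probability that
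$\nu_N$ is not compatible is at most
\[
 \frac{C\kappa}{T^2}\sum_{(h,m)\in I_n}\frac1{m^3\log^2(n/h)}
 \le\frac{C_0\kappa}{T^2},
\]
because $h$ runs over powers of two and $n/h\ge8$. If $\nu_N$ is compatible,
then $\hat N\le N$.

\smallskip
(ii) By (i) we may assume $N\ge2$. Throughout, $M$ is large and $L=\log M$.
Suppose that $\nu_N$ is compatible. Let $\nu'$ be a compatible population of
size $\hat N$ with weight $w'$, and put $w=\sigma_\veps^2/N$, $s=s_{\nu_N}$,
$s'=s_{\nu'}$.

\emph{Step 1. Closeness of moments.} Let $h\le2N^{1/p}$ be a power of two. Then
$n/h\ge M/2$ and $e_h\le2M^{-1/2}L$, so $4Te_h\le1/3$. By \eqref{e:compat},
\[
 |s'(h,m)-s(h,m)|\le Tm^2e_h\{s(h,2)+s'(h,2)\},\qquad(h,m)\in I_n.
\]
Taking $m=2$ gives $s'(h,2)\le2s(h,2)$. Hence
\begin{equation}\label{e:close}
 |s'(h,m)-s(h,m)|\le3Tm^2e_h\,s(h,2)\qquad\text{for all }m\ge2.
\end{equation}
For $m>n/(4h)$ this holds because the left side is at most $2s(h,2)$ and
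$m^2e_h\ge1$. The case $h=1$, $m=2$ reads
\begin{equation}\label{e:mass}
 |w'\hat N-wN|\le CM^{-1/2}L\,wN.
\end{equation}
It remains to bound $w'/w$ from above.

\emph{Step 2. The coefficients near 1.} From now on $h$ is the smallest power
of two with $h\ge\max\{2,(N/L)^{1/p}\}$. Note that $h\le2N^{1/p}$. Let
$\theta_1<\dots<\theta_N$ be the ordered values of $1-a^{(j)}$. We claim that,
with probability at least $1-\alpha$,
\begin{gather}
 cN^{-1/p}\le\theta_1\le CN^{-1/p},\qquad\theta_1\le(1-c)\theta_2,\label{e:g1}\\
 \sum_j\frac1{(1+h\theta_j)^2}\le CL,\qquad
 \sum_{j:\,\theta_j\le4/h}\frac1{\theta_j}\le CNh^{1-p}.\label{e:g2}
\end{gather}
By Assumption LM, $\theta=1-a$ satisfies $\PP(\theta\le t)\sim\psi(1)t^p/p$ as
$t\to0$. Therefore $N^{1/p}(\theta_1,\theta_2)$ converges in distribution to a
positive multiple of $(\Gamma_1^{1/p},\Gamma_2^{1/p})$, where
$\Gamma_1<\Gamma_2$ are the first points of a standard Poisson process. As
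$0<\theta_1<\theta_2$ a.s.\ for each $N$, this gives \eqref{e:g1} with constants
not depending on $N$. Further, $\PP(\theta\le t)\le Ct^p$ and $1<p<2$ imply
\[
 \E(1+h\theta)^{-2}\le Ch^{-p}\le CL/N,\qquad
 \E\,\theta^{-1}{\bf1}_{\{\theta\le4/h\}}\le Ch^{1-p},
\]
and \eqref{e:g2} follows from Markov's inequality. We work on the event
\eqref{e:g1}--\eqref{e:g2}.

\emph{Step 3. The weight of the most persistent individual.} Let $\mu$ and
$\mu'$ be the images of $\nu_N/w$ and $\nu'/w$ under $u_h$. Then
$\mu=\sum_j\delta_{v_j}$ with $v_j=u_h(1-\theta_j)$. Put $k_0=1$ if $h=2$ and
$k_0=\lceil L\rceil$ otherwise, and take
\[
 B(v)=v^{k_0}\prod_{j\ge2:\ \theta_j\le4/h}\frac{v-v_j}{1-v_jv}.
\]
By \eqref{e:u} and \eqref{e:g2}, $\sum_jv_j^2\le CL$ and the degree of $B$ is
$k\le CL$. If $h=2$, then $B(v_j)=0$ for all $j\ge2$. If $h>2$, every $j\ge2$
with $B(v_j)\ne0$ has $v_j\le1/2$, so
\[
 \sum_{j\ge2}B^2(v_j)\le4^{1-k_0}\sum_jv_j^2\le CL/M.
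\]
In view of \eqref{e:close}, the conditions of Lemma~\ref{l:atom} hold with
$\eta=CM^{-1/2}L^2$.

We next bound $1-v_1$ and $B(v_1)$ from below. If $h>2$, then
$h<2(N/L)^{1/p}$ and $h\theta_1\le CL^{-1/p}$. Thus, both for $h=2$ and for
$h>2$, we have $\theta_1\le4/h$ and $k_0h\theta_1\le CL^\tau$. By
\eqref{e:u}, \eqref{e:du} and \eqref{e:g1},
\[
 1-v_1\ge ch\theta_1\ge cL^{-1/p},\qquad k_0\log(1/v_1)\le CL^\tau .
\]
For each of the other factors of $B$, \eqref{e:du} and \eqref{e:g1} give
\[
 \frac{1-v_jv_1}{v_1-v_j}=1+\frac{(1-v_1)(1+v_j)}{v_1-v_j}
 \le1+\frac{C\theta_1}{\theta_j}.
\]
Consequently, by \eqref{e:g2},
\[
 \log\frac1{B(v_1)}\le CL^\tau+CN^{1-1/p}h^{1-p}\le CL^\tau.
\]
Lemma~\ref{l:atom} now provides an interval $I$ with
$|\mu'(I)-1|\le M^{-1/2}\exp(CL^\tau)<1$. So $\mu'(I)$ is positive. It is also
an integer multiple of $w'/w$, whence
\[
 w'/w\le1+M^{-1/2}\exp(CL^\tau).
\]
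Together with \eqref{e:mass}, this gives $\hat N/N\ge1-M^{-1/2}\exp(CL^\tau)$.
\hfill$\Box$

\section{Aggregates which cannot be distinguished}\label{s:lower}

In this section Assumption G holds and, without loss of generality,
$\sigma_\veps=1$. Then $P_{n,N}$ is a mixture of centred Gaussian laws. Let
$\Sigma(g)$ be the $n\times n$ matrix with entries
$\int_{-\pi}^\pi\ee^{\ii(j-k)\lambda}g(\lambda)\dd\lambda$, and let $\|\cdot\|$
be the Hilbert--Schmidt norm. We use the standard bound
\begin{equation}\label{e:pinsker}
 \TV\big({\rm N}(0,\Sigma),{\rm N}(0,\Sigma')\big)
 \le2\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|.
\end{equation}
(If the norm is at most $1/2$, the Kullback--Leibler divergence of the second
law from the first is at most half its square, and Pinsker's inequality
applies.) Since $a_->-1$,
\begin{equation}\label{e:F}
 F_\lambda(1-\theta)\asymp(\theta+|\lambda|)^{-2},\qquad
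 0<\theta\le1-a_-,\quad|\lambda|\le\pi .
\end{equation}

The following three lemmas are proved in Appendix B.

\begin{lemma}\label{l:toep}
Let $\nu\ne0$ be a finite positive measure on $[-1+t,1-t]$, $t>0$, and let $g$
be an even, real, integrable function. Then
$A=\Sigma(f_\nu)^{-1/2}\Sigma(g)\Sigma(f_\nu)^{-1/2}$ satisfies
\[
 \|A\|^2\le\Big(n+\frac2t\Big)\int_{-\pi}^\pi\frac{g^2}{f_\nu^2}\,\dd\lambda,
 \qquad
 \|A\|\le\Big(n+\frac2t\Big)\int_{-\pi}^\pi\frac{|g|}{f_\nu}\,\dd\lambda .
\]
\end{lemma}

\begin{lemma}\label{l:taylor}
Let $|x_0|<1$ and $|x-x_0|\le q(1-|x_0|)$ with $q<1$. The Taylor polynomial
$\mathcal T$ of $F_\lambda$ at $x_0$, of degree $m$, satisfies
\[
 |F_\lambda(x)-\mathcal T(x)|\le(2m+3)q^{m+1}F_\lambda(x).
\]
\end{lemma}

\begin{lemma}\label{l:smooth}
Let $m$ exceed a suitable absolute constant, let $K\ge m$, and let
$\xi_1,\dots,\xi_K$ be independent and uniform on $[0,1]$. Let
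$S\in\mathbf R^m$ have coordinates $\sum_{i=1}^K(\xi_i^k-\E\xi_i^k)$,
$1\le k\le m$. Then, for $0\le\delta\le1$ and $v\in\mathbf R^m$, the total
variation distance between the laws of $S$ and $(1+\delta)S+v$ is at most
\[
 C\ee^{-m}+\ee^{21m}\big(\delta+K^{-1/2}|v|_\infty\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\noindent{\sc Proof of Theorem~\ref{t:lower}}(i).
The distance is nondecreasing in $n$ and at most 1, so we may assume that $n$
is large and $M\le1$. Let $\Sigma$ be the covariance matrix of $P_{n,\infty}$,
let $\Sigma_\theta$ be that of the AR(1) process with coefficient $1-\theta$,
and put $A(\theta)=\Sigma^{-1/2}\Sigma_\theta\Sigma^{-1/2}$.

Let $\nu$ be the restriction of $\varphi(x)\dd x$ to $x\le1-1/n$. By
\eqref{e:F} and Assumption LM, $f_\nu(\lambda)\ge c(1/n+|\lambda|)^{p-2}$. As
$\Sigma\ge\Sigma(f_\nu)$, the matrix $\Sigma^{-1/2}\Sigma(f_\nu)^{1/2}$ is a
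contraction. Hence replacing $\Sigma$ by $\Sigma(f_\nu)$ can only increase
$\|A(\theta)\|$, and Lemma~\ref{l:toep} gives
\begin{align*}
 \|A(\theta)\|&\le Cn\int_0^\pi
 \frac{(1/n+\lambda)^{2-p}}{(\theta+\lambda)^2}\,\dd\lambda
 \le\frac{Cn^{p-1}}\theta&&\text{if }\theta\le1/n,\\
 \|A(\theta)\|^2&\le Cn\int_0^\pi(\theta+\lambda)^{-2p}\dd\lambda
 \le Cn\theta^{1-2p}&&\text{if }\theta>1/n.
\end{align*}
Put $\theta=1-a$ and $r_0=N^{-1/p}\le1/n$. From $\PP(\theta\le t)\le Ct^p$ we
obtain
\begin{align*}
 \E\|A(\theta)\|{\bf1}_{\{\theta\le r_0\}}&\le C(nr_0)^{p-1}=CM^{p-1},\\
 N^{-1}\E\|A(\theta)\|^2{\bf1}_{\{\theta>r_0\}}
 &\le CN^{-1}(n^{2p-2}r_0^{p-2}+n^p)\le CM^{2p-2}.
\end{align*}
By convexity and \eqref{e:pinsker},
\[
 \TV(P_{n,N},P_{n,\infty})
 \le2\E\Big\|\frac1N\sum_{j=1}^N\big(A(1-a^{(j)})-\E A(\theta)\big)\Big\|.
\]
Split $A$ at $r_0$. The triangle inequality for the first part and the variance
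bound for the second show that the right side is at most $CM^{p-1}$.
\hfill$\Box$

\medskip
\noindent{\sc Proof of Theorem~\ref{t:lower}}(ii) and (iii).
We shall choose $c\le1$. In both cases, for large $n$,
\[
 1/N\le\delta\le n^{-\beta/3}\le\ee^{-66m},\qquad\text{where }
 m=\lfloor(\beta/200)\log n\rfloor .
\]
In case (ii) we also have $N^{1/p}\le n$. All terms $o(1)$ below are uniform in
$N$ and $N'$. We work with the variable $\theta=1-a$.

\emph{Step 1. Blocks.} Let $C_1=2/(1+a_-)$ and fix $\ell\in(0,1/\ee)$ so small
that $(C_1\ell)^{\beta/200}\le\ee^{-5}$. Then
\begin{equation}\label{e:ell}
 (C_1\ell)^{m+1}\le n^{-5}.
\end{equation}
The points $(1-a_-)(1+\ell)^{-i}$, $i\ge0$, cut the support of $\theta$ into
closed blocks, which do not depend on $n$ or $N$. In case (iii) we choose
$\ell$ so that $1-a_+$ is one of these points. For small $\ell$, each block
contains at most one of the exceptional points of Assumption G, among which we
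count the ends of the support. So the density of $\theta$ has a positive lower
bound on the first or on the last third of the block. We call this third the
\emph{core}.

It follows that the law of $\theta$ dominates $\pi$ times the uniform law on
the core, where for some $c_1>0$ we may take $\pi=c_1$ in case (iii) and, by
Assumption LM, $\pi=c_1t^p$ in case (ii). Here $t$ is the left end of the
block.

In case (iii) put $r=1-a_+$. In case (ii) let $r$ be the smallest grid point
with $Nc_1r^p\ge2m$; then $r\asymp(m/N)^{1/p}\to0$. Denote the blocks to the
right of $r$ by $J_b=[t_b,t_{b+1}]$, $1\le b\le b_*$, with $t_1=r$, and their
weights by $\pi_b$. In both cases $b_*\le Cm$, $1/r\le Cn$ and
\begin{equation}\label{e:pi}
 \PP(\theta\le t_{b+1})\le C\pi_b,\qquad N\pi_b\ge2m,\qquad
 \sum_b\frac1{N\pi_b}\le\frac Cm .
\end{equation}

Let $y_b(\theta)=\min\{(\theta-t_b)/(\ell t_b),1\}$ and
$m_0=\lfloor m/\log(1/\ell)\rfloor\le m$. For $1\le k\le m$ define
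\[
 \chi_{b,k}(\theta)=
 \begin{cases}
  y_1(\theta)^k-1&\text{if }b=1\text{ and }k\le m_0,\\
  (\max\{y_b(\theta),0\})^k-1&\text{otherwise,}
 \end{cases}
\]
and write $\chi_b=(\chi_{b,1},\dots,\chi_{b,m})$. The function $\chi_b$ is
constant on every block $J_{b'}$ with $b'\ne b$ and vanishes for
$\theta\ge t_{b+1}$. Since $|\chi_{b,k}|\le1+\ell^{-m_0}\le2\ee^m$,
\begin{equation}\label{e:chi}
 \E\chi_{b,k}^2(\theta)\le C\ee^{2m}\pi_b .
\end{equation}

\emph{Step 2. Coupling.} We couple i.i.d.\ samples $(\theta_j)_{j\le N}$ and
$(\theta_j')_{j\le N'}$ from the law of $\theta$ (now unordered) so that, with
probability $1-o(1)$, they have the same points below $r$ and
\begin{equation}\label{e:match}
 \frac1N\sum_{j=1}^N\chi_b(\theta_j)
 =\frac1{N'}\sum_{j=1}^{N'}\chi_b(\theta_j'),\qquad1\le b\le b_* .
\end{equation}

Give each index $j\le N$, independently, the label $b$ with probability $\pi_b$
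and the label 0 with the remaining probability. A point with label $b\ge1$ is
to be uniform on the core of $J_b$, and is called \emph{free}. A point with
label 0 is drawn from the normalized remainder of the law of $\theta$. The two
samples use the same labels and the same points with label 0. The points
$\theta_j'$, $N<j\le N'$, are drawn independently. Let $\mathcal F$ be
generated by the labels and by all the points which are not free. It remains to
couple the free points given $\mathcal F$.

Let $S_b$ be the sum of $\chi_b$ over the $K_b$ points of the first sample with
label $b$, minus its conditional mean given $\mathcal F$. Define $S_b'$ in the
same way for the second sample. As $\chi_b$ is constant on the other blocks,
\[
 \sum_{j\le N}(\chi_b(\theta_j)-\E\chi_b(\theta))=S_b+U_b,\qquad
 \sum_{j\le N'}(\chi_b(\theta_j')-\E\chi_b(\theta))=S_b'+U_b+V_b.
\]
Here $U_b$ is the conditional mean of the first sum, and $V_b$ collects the
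$\delta N$ terms with $j>N$. Both are $\mathcal F$-measurable. Thus
\eqref{e:match} is equivalent to
\begin{equation}\label{e:shift}
 S_b'=(1+\delta)S_b+\delta U_b-V_b,
\end{equation}
and by \eqref{e:chi},
$\E|\delta U_b-V_b|_\infty\le C\ee^m(m\delta N\pi_b)^{1/2}$.

By \eqref{e:pi} and Chebyshev's inequality, with probability at least $1-C/m$
we have $K_b\ge N\pi_b/2\ge m$ for all $b$. For a free point, $3y_b$ or
$3y_b-2$ is uniform on $[0,1]$, according to the position of the core. So an
invertible triangular matrix, of operator norm at most $5^m$ for
$|\cdot|_\infty$, carries $S_b$ to the vector $S$ of Lemma~\ref{l:smooth}.

Given $\mathcal F$, and independently for different $b$, take a maximal
coupling of the two sides of \eqref{e:shift}. Then draw the free points of the
two samples from their conditional laws given $S_b$ and $S_b'$ respectively.
Both samples have the required laws. By Lemma~\ref{l:smooth}, \eqref{e:match}
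fails with probability at most
\[
 C/m+Cb_*\big(\ee^{-m}+\ee^{24m}(m\delta)^{1/2}\big)=o(1).
\]
Finally, no free point lies below $r$. The probability that some $\theta_j'$
with $j>N$ does so is zero in case (iii), and at most
$C\delta Nr^p\le C\delta m=o(1)$ in case (ii).

\emph{Step 3. Approximation of the kernel.} Fix $\lambda$ and write
$F(\theta)$ for $F_\lambda(1-\theta)$. On $J_b$, write its Taylor polynomial of
degree $m$ at $t_b$ as $F(t_b)+\sum_{k=1}^m\gamma_{b,k}y_b^k$. Put
\[
 \tilde F(\theta)=F(r)+\sum_{b=1}^{b_*}\sum_{k=1}^m
 \gamma_{b,k}\big(\chi_{b,k}(\theta)+1\big).
\]
For $\theta\in J_b$ the difference $\tilde F(\theta)-F(\theta)$ telescopes into
$b$ Taylor remainders, one from each of $J_1,\dots,J_b$. Lemma~\ref{l:taylor}
applies to them with $q=C_1\ell$. By \eqref{e:F} and \eqref{e:ell},
\[
 |\tilde F(\theta)-F(\theta)|\le Cb_*mn^{-5}r^{-2}\le n^{-2},
 \qquad r\le\theta\le1-a_- .
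\]
For $\theta<r$, the function $\tilde F$ is the Taylor polynomial of degree
$m_0$ at $r$. In case (ii), Lemma~\ref{l:taylor} with $q=1-\theta/r$ gives
\[
 |\tilde F(\theta)-F(\theta)|\le Cm\,\ee^{-m_0\theta/r}F(\theta),
 \qquad0<\theta<r.
\]

Let $f$ and $f'$ be the conditional spectral densities of the two aggregates,
and suppose that the coupling succeeds. By \eqref{e:match}, $\tilde F$ has the
same average over both samples. The points below $r$ are common, and their
weights differ by $1/N-1/N'\le\delta/N$. Since $F\ge1/4$, we obtain
\begin{equation}\label{e:ratio}
 \Big|\frac{f'(\lambda)}{f(\lambda)}-1\Big|
 \le C\delta m\,\ee^{-m_0\theta_{\min}/r}R(\lambda)+8n^{-2},
\end{equation}
where $\theta_{\min}=\min_{j\le N}\theta_j$ and
\[
 R(\lambda)=\sum_{j:\,\theta_j<r}F_\lambda(1-\theta_j)\Big/
 \sum_{j=1}^NF_\lambda(1-\theta_j)\le1.
\]

\emph{Step 4. Conclusion.} By convexity, it is enough to bound the distance
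between the two conditional Gaussian laws on an event of high probability. In
case (iii) we have $R=0$. By \eqref{e:pinsker}, Lemma~\ref{l:toep} and
\eqref{e:ratio}, the square of the conditional distance is at most $Cn^{-3}$.
This proves (iii).

In case (ii) let $Z(t)=\#\{j\le N:\theta_j\le t\}$. Apply Chebyshev's
inequality at the points $t=2^ir\le1$. Since $Nr^p\asymp m$, with probability
at least $1-C/m$ we have $Z(r)\le CNr^p$ and $Z(t)\ge cNt^p$ for all
$r\le t\le1$. Then \eqref{e:F} gives $R(\lambda)\le C(r/|\lambda|)^p$ for
$|\lambda|\ge r$, and so $\int_{-\pi}^\pi R^2\dd\lambda\le Cr$.

With probability at least $1-\alpha/2$ we also have
$\theta_{\min}\ge cN^{-1/p}$. Then $1/\theta_{\min}\le Cn$ and
\[
 m_0\theta_{\min}/r\ge c_2(\log n)^\tau,\qquad c_2=c_2(\varphi,\alpha,\beta)>0.
\]
As $nr\le CMm^{1/p}$, the bounds \eqref{e:pinsker} and \eqref{e:ratio} and
Lemma~\ref{l:toep} show that the square of the conditional distance is at most
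\[
 CM\delta^2m^3\exp\{-2c_2(\log n)^\tau\}+Cn^{-3}.
\]
Take $c=\min\{1,c_2/2\}$ in the statement. Since $M\le n$, this bound is
$o(1)$. Hence $\TV(P_{n,N},P_{n,N'})\le\alpha/2+o(1)$. \hfill$\Box$

\section{Proof of main result}\label{s:proof}

\noindent{\sc Proof of Theorem~\ref{t:main}.}
Note that $(5-4d)/(2-2d)=2+1/p$.

\emph{Upper bounds.} In Theorem~\ref{t:upper} choose $T$ and $\alpha$ with
$C_0\kappa T^{-2}+\alpha\le0.1$. The function
$\Delta(M)=M^{-1/2}\exp\{C(\log M)^\tau\}$ decreases to zero for large $M$, and
$nK^{-1/p}\ge M$ for $K\le N$. So, when $M$ is large,
\[
 P_{n,K}\big(|\hat N-K|\le\Delta(M)K\big)\ge0.9\qquad\text{for all }K\le N.
\]
If $M$ exceeds a suitable constant, then $\Delta(M)\le\rho$, which gives the
upper bound in (i). If $n=\lceil N^{2+1/p}\exp\{7C(\log N)^\tau\}\rceil$, then
$\log M\le3\log N$ for large $N$, and $\Delta(M)<1/N$. The event above then
forces $\hat N=K$, which gives the upper bound in (ii).

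\emph{Lower bounds.} An estimator cannot succeed with probability $0.9$ under
two laws at distance less than $0.8$ if the two events of success are disjoint.
Also, the distance does not increase when observations are discarded.

For (i), compare $N$ with $K=\lfloor(1-\rho)N/2\rfloor$, so that
$(1+\rho)K<(1-\rho)N$. If $n\le cN^{1/p}$ with $c$ small, both laws are within
$0.1$ of $P_{n,\infty}$ by Theorem~\ref{t:lower}(i).

For (ii), compare $N-1$ with $N$. Let $c$ be the constant of
Theorem~\ref{t:lower}(ii) for $\alpha=\beta=1/2$, and take
$n=\lfloor N^{2+1/p}\exp\{c(\log N)^\tau\}\rfloor$. For large $N$ the quantity
$M=n(N-1)^{-1/p}$ satisfies
\[
 n^{1/2}\le N^2\le M\le2N^2\exp\{c(\log N)^\tau\}.
\]
Therefore $1/(N-1)\le M^{-1/2}\exp\{c(\log M)^\tau\}$, and
$\TV(P_{n,N-1},P_{n,N})\le1/2$.

For (iii), let $k\ge1$ be an integer and $n=N^k$. Theorem~\ref{t:lower}(iii)
with $\beta=1/(2k)$ gives $\TV(P_{n,N-1},P_{n,N})\le1/2$ for large $N$. Hence
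$n_0(N)>N^k$. \hfill$\Box$

\section{Appendix A. Proofs of Lemmas \ref{l:var}--\ref{l:atom}}

\noindent{\sc Proof of Lemma~\ref{l:var}.}
Write $G=G_{h,m}$ and $s=s_{\nu_N}$. The spectral density of $D_t$ is
$g(\lambda)=4\sin^2\lambda\,f_{\nu_N}(\lambda)$. By \eqref{e:nuN}, for $k\ge0$,
\[
 \int x^k\nu_N(\dd x)=\sigma_N(k)-\sigma_N(k+2)
 =\int_{-\pi}^\pi\frac{\sin(k+1)\lambda}{2\sin\lambda}\,g(\lambda)\dd\lambda .
\]
By linearity, $s(h,m)=\int Gg\,\dd\lambda=\E\hat s(h,m)$.

The process $\tilde D_t=\sum_kc_{h,m}(k)D_{t+k}$ has spectral density $G^2g$.
Enumerate the standardized innovations as $\zeta_i$, and write
$D_t=\sum_ib_{ti}\zeta_i$, $\tilde D_t=\sum_i\tilde b_{ti}\zeta_i$. Then
$\hat s(h,m)=\sum_{i,j}A_{ij}\zeta_i\zeta_j$ with
$A_{ij}=\sum_t\omega_tb_{ti}\tilde b_{tj}$. The variance of this form is at
most $2\kappa\sum A_{ij}^2$. With
$W(\lambda)=\sum_t\omega_t\ee^{\ii t\lambda}$,
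\begin{align}
 \sum_{i,j}A_{ij}^2&=\sum_{t,t'}\omega_t\omega_{t'}
 \Cov(D_t,D_{t'})\Cov(\tilde D_t,\tilde D_{t'})\notag\\
 &=\iint|W(\lambda-\lambda')|^2g(\lambda)G^2(\lambda')g(\lambda')
 \,\dd\lambda\,\dd\lambda'.\label{e:HS}
\end{align}
We bound $g$, $G$ and $W$ in terms of $\Lambda(\lambda)=1+h|1-z|$, where
$z=\ee^{\ii\lambda}$.

For real $x$, $|\sin\lambda|$ is at most $|z-x|$ and at most $|1-z|$. From
$1-x\le|1-z|+|z-x|$ we get $|\sin\lambda|(1+h(1-x))\le2\Lambda|z-x|$. By
\eqref{e:u}, this implies
\[
 g(\lambda)\le C\Lambda^2(\lambda)\,s(h,2).
\]

Next, with $y=(1+z)/2$,
\[
 u_h(z)=\frac{1-y^h}{h(1-y)},\qquad 2u_h'(z)=\frac{u_h(z)-y^{h-1}}{1-y}.
\]
Together with the trivial bounds $|u_h(z)|\le1$ and $|u_h'(z)|\le h$, these
give $|u_h(z)|\le C/\Lambda$ and $|u_h'(z)|\le Ch/\Lambda$. Since $m\ge2$, the
function $\mathrm{Im}\{zu_h^m(z)\}$ is bounded by $C\Lambda^{-2}$, and its
derivative in $\lambda$ by $Cmh\Lambda^{-2}$. It vanishes at $0$ and $\pm\pi$,
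and $\Lambda$ changes by a bounded factor within distance $1/(mh)$ of these
points. Hence
\[
 |G(\lambda)|\le C\Lambda^{-2}(\lambda)\min\{mh,|\sin\lambda|^{-1}\},\qquad
 \int_{-\pi}^\pi G^2\Lambda^4\dd\lambda\le Cmh .
\]

Finally, by Parseval's identity,
\[
 \int_{-\pi}^\pi|W|^2\Lambda^2\dd\lambda
 \le C\sum_t\omega_t^2+Ch^2\sum_t(\omega_{t+1}-\omega_t)^2\le\frac Cn.
\]
As $\Lambda(\lambda)\le\Lambda(\lambda-\lambda')\Lambda(\lambda')$, the
integral \eqref{e:HS} is at most $Cs^2(h,2)mh/n$. \hfill$\Box$

\medskip
\noindent{\sc Proof of Lemma~\ref{l:atom}.}
Put $q=B(v_1)\in(0,1)$, $b(v)=(v-v_1)/(1-v_1v)$ and $\eta'=\eta(k/(1-v_1))^3$.
For $i=0,1,2$ the function $Q_i=B^2b^i$ is a product of at most $4k$ factors
$(v-y)/(1-yv)$ with $0\le y\le v_1$. On the circle of radius
$R=1+(1-v_1)/(4k)$ each factor has modulus at most
\[
 \frac{R-y}{1-yR}=1+\frac{(R-1)(1+y)}{1-yR}\le1+\frac1k .
\]
By Cauchy's inequality, the $m$th Taylor coefficient of $Q_i$ is at most
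$\ee^4R^{-m}$ in absolute value. It vanishes for $m<2$, since $B(0)=0$. Now
$\sum_mm^2R^{-m}\le C(R-1)^{-3}$ and $\sum_{j\ge2}|Q_i(v_j)|\le\eta$. Therefore
\begin{equation}\label{e:Q}
 \Big|\int B^2\dd\mu'-q^2\Big|+\Big|\int B^2b\,\dd\mu'\Big|
 +\int B^2b^2\dd\mu'\le C\eta'.
\end{equation}

The function $H=B\circ b^{-1}$ maps the unit disc into itself and $H(0)=q$. By
the Schwarz lemma, $|H(\zeta)-q|\le2|\zeta|$. So $q^2/H^2$ is analytic and
bounded by 4 on the disc $|\zeta|\le q/4$. Its derivative $\gamma$ at zero is
real, and $|\gamma|\le16/q$. The function $q^2/H^2(\zeta)-1-\gamma\zeta$ is
bounded by 9 on this disc and has a double zero at the origin, so it is bounded
there by $144|\zeta|^2/q^2$. Outside the disc,
$|1+\gamma\zeta|\le80|\zeta|^2/q^2$. With $I=\{v\in[0,1]:|b(v)|\le q/4\}$ it
follows that
\[
 \big|q^2{\bf1}_I-B^2(1+\gamma b)\big|\le144q^{-2}B^2b^2\qquad\text{on }[0,1].
\]
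Integrating with respect to $\mu'$ and using \eqref{e:Q}, we get
$q^2|\mu'(I)-1|\le C\eta'q^{-2}$. \hfill$\Box$

\section{Appendix B. Proofs of Lemmas \ref{l:toep}--\ref{l:smooth}}

\noindent{\sc Proof of Lemma~\ref{l:toep}.}
Let $P_1,\dots,P_n$ be an orthonormal basis, in $L^2(f_\nu\dd\lambda)$, of the
polynomials in $z=\ee^{\ii\lambda}$ of degree less than $n$. Put
$\mathcal K=\sum_i|P_i|^2$. The matrix $(\int P_i\bar P_jg\,\dd\lambda)$ has
the same norm as $A$. Bessel's inequality, applied to the functions
$P_ig/f_\nu$, and the triangle inequality give respectively
\[
 \|A\|^2\le\int\mathcal K\,\frac{g^2}{f_\nu}\,\dd\lambda,\qquad
 \|A\|\le\int\mathcal K|g|\,\dd\lambda .
\]
It suffices to prove that $\mathcal Kf_\nu\le n+2/t$. This is equivalent to
\[
 |P(\ee^{\ii\lambda})|^2f_\nu(\lambda)\le(n+2/t)\int|P|^2f_\nu\,\dd\lambda'
 \qquad\text{for all $P$ of degree less than $n$}.
\]
Both sides are linear in $\nu$, so we may take $\nu=\delta_x$ with $|x|\le1-t$.
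An orthonormal basis is then formed by $(1-x^2)^{1/2}$ and $z^i(z-x)$,
$0\le i\le n-2$. Thus
$2\pi\mathcal Kf_\nu=n-1+(1-x^2)F_\lambda(x)\le n+2/t$. \hfill$\Box$

\medskip
\noindent{\sc Proof of Lemma~\ref{l:taylor}.}
By continuity we may assume that $z=\ee^{\ii\lambda}$ is not real. Then
\[
 F_\lambda(x)=\frac1{\bar z-z}\Big(\frac1{z-x}-\frac1{\bar z-x}\Big).
\]
The Taylor remainder of $1/(z-x)$ is $\zeta^{m+1}/(z-x)$, where
$\zeta=(x-x_0)/(z-x_0)$ and $|\zeta|\le q$. Hence
\[
 F_\lambda(x)-\mathcal T(x)=\zeta^{m+1}F_\lambda(x)
 +\frac{\zeta^{m+1}-\bar\zeta^{m+1}}{(\bar z-z)(\bar z-x)}.
\]
Since $|\zeta-\bar\zeta|=|\zeta||z-\bar z|/|z-x_0|$, the last term has modulus
at most $(m+1)q^{m+1}/(|z-x_0||z-x|)$. It remains to note that
$|z-x|\le2|z-x_0|$. \hfill$\Box$

\medskip
\noindent{\sc Proof of Lemma~\ref{l:smooth}.}
Consider first one group $\xi=(\xi_1,\dots,\xi_m)$ and the map
$\Phi(\xi)=(\sum_i\xi_i^k)_{1\le k\le m}$. By Newton's identities, $\Phi$ is
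injective up to permutations. Its Jacobian has modulus $m!\,V(\xi)$, where
$V(\xi)=\prod_{i<j}|\xi_i-\xi_j|$. So $\Phi(\xi)$ has a density $g$ with
$g(\Phi(\xi))=1/V(\xi)$ whenever the coordinates of $\xi\in(0,1)^m$ are
distinct.

Let $\Omega$ be the set of $\xi$ such that, for every $i$,
\[
 \prod_{j\ne i}|\xi_i-\xi_j|\ge\ee^{-6m},\qquad
 \ee^{-6m}\le\xi_i\le1-\ee^{-6m}.
\]
As $\E(|\xi_i-\xi_j|^{-1/2}\mid\xi_i)\le3$, Markov's inequality gives
\[
 \PP(\xi\notin\Omega)\le m3^m\ee^{-3m}+2m\ee^{-6m}\le C\ee^{-m}.
\]

Let $\xi\in\Omega$, and use the norm $|\cdot|_\infty$ and its operator norm.
The $(i,k)$ entry of $D\Phi(\xi)^{-1}$ is $1/k$ times the coefficient of
$x^{k-1}$ in $\prod_{j\ne i}(x-\xi_j)/(\xi_i-\xi_j)$. So this matrix has norm
at most $2^m\ee^{6m}\le\ee^{7m}$. Moreover, $D\Phi$ is $m^3$-Lipschitz on
$[0,1]^m$. Put $\epsilon=\ee^{-20m}$. If $|y-\Phi(\xi)|_\infty\le\epsilon$, the
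map
\[
 \xi'\mapsto\xi'-D\Phi(\xi)^{-1}(\Phi(\xi')-y)
\]
is a contraction with constant $1/2$ on the ball of radius $2\ee^{-13m}$ around
$\xi$, and maps this ball into itself. Its fixed point $\xi'$ solves
$\Phi(\xi')=y$. All gaps $|\xi_i-\xi_j|$ are at least $\ee^{-6m}$, so
\[
 0<V(\xi')/V(\xi)\le(1+4\ee^{-7m})^{m^2}\le1+\ee^{-m}.
\]
Therefore $g(y)\ge(1-\ee^{-m})g(\Phi(\xi))$.

Partition $\mathbf R^m$ into cubes of side $\epsilon$ and replace $g$ on each
cube by its infimum there. By the last inequality, the resulting function has
integral at least $(1-\ee^{-m})\PP(\xi\in\Omega)\ge1-C\ee^{-m}$. Thus the law
of $\Phi(\xi)$ is a mixture in which, with probability at least $1-C\ee^{-m}$,
one takes the centre of a random cube and adds $\epsilon U$. Here $U$ is
independent of the cube and uniform on $[-1/2,1/2]^m$.

Now form $R=\lfloor K/m\rfloor$ disjoint groups and use this representation for
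each of them. Condition on everything except the uniform vectors. Then
\[
 S=Z+\epsilon(U_1+\dots+U_{R'}),
\]
where $Z$ and $R'$ are fixed by the conditioning. By Markov's inequality,
$R'\ge R/2\ge K/(4m)$ with probability at least $1-C\ee^{-m}$. Also, $Z$ is the
conditional mean of $S$, so $\E|Z|_\infty\le(mK)^{1/2}$.

For $R'\ge1$ the coordinates of $U_1+\dots+U_{R'}$ are independent, with a
symmetric unimodal density bounded by $C/\sqrt{R'}$. In total variation,
dilating such a density by $1+\delta$ changes it by at most $\delta$, and
shifting it by $y$ changes it by at most $C|y|/\sqrt{R'}$. The conditional
distance between the laws of $S$ and $(1+\delta)S+v$ is therefore at most
\[
 m\delta+\frac{Cm|\delta Z+v|_\infty}{\epsilon\sqrt{R'}}.
\]
Taking expectations gives the bound
$C\ee^{-m}+Cm^2\ee^{20m}(\delta+K^{-1/2}|v|_\infty)$, which proves the lemma.
\hfill$\Box$

\end{document}
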